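# Almost optimal error estimates for parabolic pointwise control problems with final time observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the discretization of an optimal control problem for the heat equation in which one point (Dirac) source steers the final state toward a target in $L^2$. The domain is a convex polygon or polyhedron, the target lies in $H^2\cap H^1_0$, and the control is either unconstrained or subject to finite bounds $q_a<0<q_b$. We use linear finite elements on quasi-uniform meshes and the piecewise constant discontinuous Galerkin method on arbitrary time meshes. In three dimensions the map from the control to the final state is unbounded in $L^2$. Nevertheless, we prove that the optimal control and the optimal final state converge in $L^2$ with order $\mathcal O(k+h^2)$, up to logarithms and without any coupling of $k$ and $h$. In two dimensions the order is $\mathcal O(k^s+h^{2s})$, again up to logarithms, and it depends on the cost parameter $\alpha$: $s=1$ for $\alpha\le\frac14$, while $\cos\pi s=-\frac1{4\alpha}$ for $\alpha>\frac14$. Lower bounds show that these exponents cannot be improved for the sum of the two errors. The main tools are a regularity theorem at the final time and two sampling inequalities for the discrete solution operators.

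**Key words.** optimal control, pointwise control, final time observation, parabolic problems, finite elements, discontinuous Galerkin, error estimates

**AMS subject classifications.** 49M25, 49N60, 65M15, 65M60

## 1. Introduction

This paper is concerned with the approximation of the optimal control problem

$$\min_{q,u}J(q,u):=\frac12\|u(T)-\widehat u\|^2_{L^2(\Omega)}+\frac\alpha2\int_0^T|q(t)|^2\,dt,\tag{1.1}$$

where the state solves

$$u_t-\Delta u=q(t)\delta_{x_0}\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }I\times\partial\Omega,\qquad u(0)=0,\tag{1.2}$$

and the control satisfies

$$q_a\le q(t)\le q_b\quad\text{a.e. in }I.\tag{1.3}$$

Here $I=(0,T)$, $\Omega\subset\mathbb R^d$ with $d\in\{2,3\}$ is a convex polygon or polyhedron, $x_0\in\Omega$, and $\alpha>0$. Unless stated otherwise, we assume that $\widehat u\in H^2(\Omega)\cap H_0^1(\Omega)$ and that

$$\text{either}\quad q_a=-\infty,\ q_b=\infty,\qquad\text{or}\quad-\infty<q_a<0<q_b<\infty.\tag{1.4}$$

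Problem (1.1)–(1.2) is a classical example of Lions [11]. For $d=3$ a square integrable control need not produce a square integrable final state, so $J$ is finite only on a proper subspace of $L^2(I)$. This space was characterized by Simon [15]. It is the form domain of an unbounded Hankel operator with kernel $(t+t')^{-3/2}$, of the class studied by Yafaev [16]. General linear-quadratic theory gives bounds for the optimal control that blow up as $t\to T$; see [5, Chapter 1]. We refer to [2] for semilinear equations and to [3] for computations and the connection with approximate controllability.

Error estimates for pointwise control are available when the state is observed in $L^2(I\times\Omega)$. After the work of Gong, Hinze, and Zhou [4], Leykekhman and Vexler proved the orders $k+h^2$ for $d=2$ in [6] and $k^{1/2}+h$ for $d=3$ in [7], both up to logarithms. Moving sources and controls on curves are treated in [8, 9]. In all these problems the control-to-observation map is bounded. The same holds for the identification of initial measures from final data [10], where a positive time separates the source from the observation. In (1.1) the source acts up to the moment of observation, and for $d=3$ even the final state of the control $q\equiv1$ can be approximated only with order $h^{1/2}$. We are not aware of any error estimate for (1.1)–(1.3).

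We use the cG(1)dG(0) scheme of [7], with mesh size $h$ and maximal time step $k$. Define

$$s=\begin{cases}1,&d=3,\ \text{ or }\ d=2\text{ and }\alpha\le\frac14,\\[2pt] \frac1\pi\arccos\left(-\frac1{4\alpha}\right)\in(\frac12,1),&d=2\text{ and }\alpha>\frac14.\end{cases}\tag{1.5}$$

Our main result, Theorem 4.3, states that

$$\|\bar q-\bar q_{kh}\|_{L^2(I)}+\|\bar u(T)-\bar u_{kh}(T)\|_{L^2(\Omega)}\le c\,|\ln(k+h^2)|^n\,(k+h^2)^s\tag{1.6}$$

with an absolute constant $n$. By Theorem 4.5, neither the power of $k$ nor the power of $h$ in (1.6) can be increased. Thus the unmodified scheme attains its full order for the unbounded three-dimensional problem. This is twice the order proved in [7] for distributed observation. In two dimensions, where the map is bounded, the full order is lost as soon as $\alpha$ exceeds $\frac14$.

The proof has two parts. First we show that the optimal control vanishes at the final time at least like $(T-t)^{s-1/2}$, up to logarithms. In particular the bounds (1.3) become inactive. This is not enough for (1.6), because the discrete solution operators amplify errors made near $t=T$. In the second part we show that the amplified errors can be removed by small changes of the control and of the adjoint datum. These changes are obtained by duality from two sampling inequalities, Theorems 3.1 and 3.2. They occur only in the analysis.

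We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $I$ for $L^2(I)$ and $+$ for $L^2(0,\infty)$. Functions of time are extended by zero. Positive constants $c$ may depend on the data, including $\alpha$, and on the quasi-uniformity constant, but not otherwise on the meshes.

Section 2 contains the regularity theory. Section 3 introduces the scheme and states the sampling inequalities, and section 4 proves the upper and lower error bounds. Auxiliary estimates are collected in section 5. The sampling inequalities are proved in sections 6 and 7.

## 2. The continuous problem and regularity at the final time

Let $A=-\Delta$ with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$, eigenvalues $\lambda_j$, and orthonormal eigenfunctions $\phi_j$. Write $\delta=\delta_{x_0}$ and $F(A)\delta=\sum_jF(\lambda_j)\phi_j(x_0)\phi_j$. Let $\mu$ be the measure with masses $\phi_j(x_0)^2$ at the points $\lambda_j$.

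Let $K(t,x)$ and $K_0(t,x)$ be the heat kernels of $\Omega$ and $\mathbb R^d$ with pole $x_0$. By the maximum principle, $0\le K_0-K\le ce^{-c'/t}$ in $\Omega$. Extended by zero to $t\le0$, this difference solves the heat equation in $\mathbb R\times\Omega$ and is therefore smooth. Since $\int e^{-t\lambda}d\mu=K(t,x_0)\le(4\pi t)^{-d/2}$, we have

$$\|F(A)\delta\|^2=\int|F|^2\,d\mu,\qquad\mu((0,\lambda])\le c\lambda^{d/2}.\tag{2.1}$$

From now on $t$ denotes the time remaining until $T$, and we work with $v(t)=q(T-t)$. With the Laplace transform $\mathcal L$, which is bounded on $L^2(0,\infty)$, put

$$Sv=\int_0^\infty v(t)e^{-tA}\delta\,dt=(\mathcal Lv)(A)\delta\in D(A)',\qquad(S^*r)(t)=(e^{-tA}r)(x_0).$$

Then $u(T)=Sv$, and we set $J=\infty$ if $Sv\notin L^2(\Omega)$. For $r\in L^2(\Omega)$ the function $S^*r$ is holomorphic in $\operatorname{Re}t>0$, decays exponentially as $t\to\infty$, and satisfies

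$$|(S^*r)(t)|\le c(\operatorname{Re}t)^{-d/4}\|r\|.\tag{2.2}$$

For $v\in L^2(0,\infty)$ and $\theta>0$ we have

$$(r,e^{-\theta A}Sv)=\int_0^\infty(S^*r)(t+\theta)\,v(t)\,dt.\tag{2.3}$$

If $v$ is bounded, then $Sv\in L^2(\Omega)$ and (2.3) also holds for $\theta=0$, because $d/4<1$.

The cost is strictly convex, coercive, and lower semicontinuous by Fatou's lemma. Hence there is a unique optimal control $\bar v=\bar q(T-\cdot)$. Variations supported away from $t=0$ give

$$\bar v=P(z/\alpha)\ \text{ on }I,\qquad z=S^*\bar p,\qquad\bar p=\widehat u-S\bar v,\tag{2.4}$$

where $P$ is the projection onto $[q_a,q_b]$.

The whole space counterparts of $S$ and $S^*$ are

$$S_0v=\kappa\lambda^a\mathcal Lv,\qquad S_0^*\psi=\mathcal L(\kappa\lambda^a\psi),\qquad a=\frac{d-2}4,\qquad\kappa^2=\frac1{4\pi^{d-1}}.$$

The normalization is such that $\int_0^\infty e^{-t\lambda}\kappa^2\lambda^{2a}d\lambda=K_0(t,x_0)$.

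**Lemma 2.1.** *Let $v\in L^1(0,\infty)\cap L^2(0,\infty)$ and $j\in\{0,1\}$. If $Sv\in D(A^{j/2})$, then $\lambda^{j/2}S_0v\in L^2(0,\infty)$.*

*Proof.* The difference $\|\lambda^{j/2}e^{-\theta\lambda}S_0v\|_+^2-\|A^{j/2}e^{-\theta A}Sv\|^2$ equals

$$\iint(-\partial_t)^j(K_0-K)(2\theta+t+t',x_0)\,v(t)v(t')\,dt\,dt'.$$

It is bounded uniformly in $\theta>0$. Let $\theta\to0$. ∎

The next lemma removes the constraints near the final time.

**Lemma 2.2.** *Let $-\infty<q_a<0<q_b<\infty$. Then $z(t)\to0$ as $t\to0$.*

*Proof.* Put $v=P(z/\alpha)$ on all of $(0,\infty)$. This function is bounded and decays exponentially, and

$$y:=\bar p+Sv=\widehat u+S(v1_{(T,\infty)})\in D(A).$$

*Step 1: Translation in time.* Let $\Theta(\zeta)=\max_{q_a\le w\le q_b}(\zeta w-\frac\alpha2w^2)$. Then $\Theta$ is convex, $\Theta'(\zeta)=P(\zeta/\alpha)$, $\Theta(z)=zv-\frac\alpha2v^2$, and $\Theta(\zeta)\ge c\min(|\zeta|,\zeta^2)$. The quantity

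$$\mathcal B(t,t')=\Theta(z(t))-z(t)v(t')+\tfrac\alpha2v(t')^2$$

is the remainder of the first order Taylor expansion of $\Theta$ at $z(t')$. Therefore

$$0\le\mathcal B(t,t')\le\tfrac1{2\alpha}|z(t)-z(t')|^2.\tag{2.5}$$

By (2.3),

$$E(\theta):=\int_0^\infty\mathcal B(t,t-\theta)\,dt=(\bar p,(1-e^{-\theta A})Sv).$$

Since $E\ge0$ and $Sv=y-\bar p$, we get $(\bar p,(1-e^{-\theta A})\bar p)\le\theta\|\bar p\|\|Ay\|$. Hence $\bar p$ and $Sv$ belong to $D(A^{1/2})$. Together with Lemma 2.1 this gives

$$E_0:=\lim_{\theta\to0}\frac{E(\theta)}\theta\in[0,\infty),\qquad\int_0^\infty\lambda^{d/2}|\mathcal Lv|^2\,d\lambda<\infty.\tag{2.6}$$

*Step 2: The case $d=2$.* By (2.1), $tA^{1/2}e^{-tA}\delta$ is bounded in $L^2(\Omega)$, and it tends weakly to zero as $t\to0$. Testing with $A^{1/2}\bar p$ gives $tz'(t)\to0$. If $|v(t_n)|\ge c$ along a sequence $t_n\to0$, dominated convergence therefore yields $|\lambda\mathcal Lv(\lambda)|\ge c/2$ on $[1/t_n,2/t_n]$ for large $n$. This contradicts (2.6). So $v(t)\to0$, and hence $z(t)\to0$. From now on $d=3$.

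*Step 3: Three bounds.* Let $H(\lambda)=\int_\lambda^\infty|\mathcal Lv|$. We use $zv\ge0$ and $t^{-1}=\int_0^\infty e^{-\Lambda t}d\Lambda$ to obtain

$$\int_0^\infty zv\,\frac{dt}t=\int_0^\infty\big(\bar p,(\mathcal Lv)(A+\Lambda)\delta\big)\,d\Lambda\le\|A^{1/2}\bar p\|\Big(\int\lambda^{-1}H^2\,d\mu\Big)^{1/2}.$$

Since $\lambda^{-1}H^2$ decreases, (2.1) bounds the last integral by $c\int\lambda^{-1/2}H^2d\lambda$. This is finite by Hardy's inequality and (2.6). Thus

$$\int_0^\infty\Theta(z)\,\frac{dt}t<\infty.\tag{2.7}$$

Put $Z(x)=z(e^{-x})$ and $V(x)=v(e^{-x})$. For $N\ge1$ let $Z_N(x)=e^{-x^2}Z(N+x)$, and define $V_N$ likewise. By (2.2), $|Z(x)|\le ce^{3\operatorname{Re}x/4}$ for $|\operatorname{Im}x|\le1$. Hence the Fourier transform satisfies $|\mathcal FZ_N(\eta)|\le ce^{N-|\eta|}$. Splitting at $|\eta|=3N$ and using Bernstein's inequality, we find

$$\|Z_N'\|_{L^r(\mathbb R)}\le cN\|Z_N\|_{L^r(\mathbb R)}+ce^{-N},\qquad r\in\{2,\infty\}.\tag{2.8}$$

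In contrast, $V_N$ has almost no low frequencies. The function $Y(x)=e^x\mathcal Lv(e^x)$ is the convolution of $V$ with $e^{x-e^x}$, whose Fourier transform is $\Gamma(1-i\xi)$. Consequently

$$\mathcal FV_N(\eta)=\int\beta_\eta(x)Y(N+x)\,dx,\qquad\beta_\eta(x)=\frac1{2\sqrt\pi}\int\frac{e^{-(\xi-\eta)^2/4-i\xi x}}{\Gamma(1-i\xi)}\,d\xi.$$

Moving the last path to $\operatorname{Im}\xi=\frac14$ and using the formulas of Plancherel and Stirling, we get $\|e^{-x/4}\beta_\eta\|_{L^2(\mathbb R)}\le ce^{2|\eta|}$. By (2.6), $e^{x/4}Y\in L^2(\mathbb R)$. Therefore

$$|\mathcal FV_N(\eta)|\le ce^{2|\eta|-N/4}.\tag{2.9}$$

*Step 4: If the lemma fails, then $Z$ is bounded and $E_0>0$.* Choose $x_n\to\infty$ with $|Z(x_n)|\to\limsup_{x\to\infty}|Z(x)|\in(0,\infty]$. Let $N=N_n$ maximize $|Z(x)|e^{-|x-x_n|}$. By the growth bound for $Z$, the maximum exists and $N_n\to\infty$. With $B_n=|Z(N)|$ we have, for large $n$,

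$$B_n\ge|Z(x_n)|\ge c,\qquad|Z(N+x)|\le B_ne^{|x|}.$$

By (2.8) there is a fixed $b\in(0,1)$ with $|Z|\ge B_n/2$ on $[N-b/N,N]$. In particular $\Theta(Z)\ge c_1|Z|$ there, with a fixed $c_1>0$.

Take a Schwartz function $\varphi\ge0$ with integral one and with $\mathcal F\varphi$ supported in $[-\frac1{16},\frac1{16}]$. By (2.9), $\int N\varphi(Nx-R)V_N(x)\,dx\to0$ for each $R$. Since $V$ is bounded, we can fix $R$ so that $\int_{-R}^R\varphi\ge\frac12$ and, for large $n$,

$$\Big|\int_0^{2R/N}N\varphi(Nx-R)V(N+x)\,dx\Big|\le\frac{c_1}4.$$

For $e^{-N}\le t\le e^{-N+b/N}$ it follows that

$$\int_0^{2R/N}N\varphi(Nx-R)\,\mathcal B(t,e^{-N-x})\,dx\ge\frac12\Theta(z(t))-\frac{c_1}4|z(t)|\ge\frac{c_1}8B_n.$$

The two arguments of $\mathcal B$ differ by a number between $0$ and $\theta_n=(2R+2)e^{-N}/N$. Integration in $t$ thus gives

$$cB_n\theta_n^2\le\int_0^{\theta_n}E(\theta)\,d\theta=\big(\tfrac12E_0+o(1)\big)\theta_n^2.$$

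Hence $E_0>0$ and $(B_n)$ is bounded, so $Z$ is bounded.

*Step 5: If $Z$ is bounded, then $E_0=0$.* Now (2.7) gives $Z\in L^2(\mathbb R)$. We square (2.8) with $r=2$, divide by $N^2$, and sum over the integers $N\ge1$. This yields $\int_1^\infty x^{-2}|Z'|^2dx<\infty$. In terms of $z$,

$$\int_0^\infty z^2\,\frac{dt}t+\int_0^{1/e}\frac{t|z'|^2}{\ln^2t}\,dt<\infty.\tag{2.10}$$

For $\theta<e^{-3}$ and $\vartheta=\theta|\ln\theta|$, (2.5) implies

$$2\alpha E(\theta)\le4\int_0^{2\vartheta}z^2\,dt+\theta^2\int_\vartheta^\infty|z'|^2\,dt.$$

For $t<1/e$, integrating over $\theta\in(0,e^{-3})$, we have

$$\int_{2\vartheta>t}\frac{d\theta}{\theta^2|\ln\theta|}\le\frac ct,\qquad\int_{\vartheta<t}\frac{d\theta}{|\ln\theta|}\le\frac t{\ln^2t}.$$

By Fubini's theorem and (2.10), $E(\theta)\theta^{-2}|\ln\theta|^{-1}$ is integrable near zero. Since $\theta^{-1}|\ln\theta|^{-1}$ is not, $E_0=0$. Steps 4 and 5 together prove the lemma. ∎

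Next we solve the unconstrained optimality system in the whole space.

**Lemma 2.3.** *Let $w,\psi\in L^2(0,\infty)$ satisfy*

$$\alpha w=S_0^*\psi,\qquad\psi+S_0w=g,\tag{2.11}$$

*where $(1+\lambda)g\in L^2(0,\infty)$. If $d=3$, assume also that $\int_0^\infty\lambda^{1/4}g\,d\lambda=0$. Then, for small $t$ and large $\lambda$,*

$$|w(t)|\le ct^{s-1/2}|\ln t|^3,\qquad|S_0w(\lambda)|\le c\lambda^{-s-1/2}\ln^3\lambda.$$

*Proof.* The solution is unique. Indeed, for $g=0$ Fubini's theorem gives $\alpha(w(\cdot+\theta),w)_+=-(e^{-\theta\lambda}\psi,\psi)_+$, and we let $\theta\to0$. It therefore suffices to construct a solution with the stated bounds.

*Step 1: Mellin transform.* Write $\zeta=\sigma+i\xi$. The function $G(\zeta)=\int_0^\infty\lambda^{\zeta-1/2}g\,d\lambda$ is holomorphic for $0<\sigma<1$, and its $L^2$ norms on vertical lines are uniformly bounded. We shall find a function $U$ such that

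$$W(\zeta):=\frac{U(\zeta-a)}{\kappa\Gamma(\frac12+\zeta)}\quad\text{satisfies}\quad\alpha W(\zeta)=\kappa\Gamma(\tfrac12-\zeta)\,(G-U)(\zeta+a)\quad\text{for }0<\sigma<\tfrac12.\tag{2.12}$$

Moreover, $U$ and $W$ will be holomorphic for $0<\sigma<s$, will decay exponentially in $\xi$ locally uniformly in $\sigma$, and will have $L^1$ and $L^2$ norms at most $c(s-\sigma)^{-3}$ on vertical lines.

Given such functions, integrate over any of these lines to define

$$w(t)=\frac1{2\pi i}\int t^{\zeta-1/2}W(\zeta)\,d\zeta,\qquad\psi(\lambda)=g(\lambda)-\frac1{2\pi i}\int\lambda^{-\zeta-1/2}U(\zeta)\,d\zeta.$$

Both functions lie in $L^2$, by Plancherel's formula as $\sigma\to0$. Applying $S_0$ under the integral on $\sigma=\frac12$ gives $S_0w=g-\psi$. The right-hand side of the identity in (2.12) equals $\int_0^\infty t^{-\zeta-1/2}S_0^*\psi\,dt$, so $\alpha w=S_0^*\psi$. The bounds follow from the choices $\sigma=s-1/|\ln t|$ and $\sigma=s-1/\ln\lambda$.

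*Step 2: The case $d=2$.* Take

$$U(\zeta)=\frac{G(\zeta)}{1+4\alpha\cos\pi\zeta}.$$

Then (2.12) follows from $\Gamma(\frac12-\zeta)\Gamma(\frac12+\zeta)=\pi/\cos\pi\zeta$. By (1.5), the denominator has no zeros for $0\le\sigma<s$, and it has at most two zeros on $\sigma=s$, counted with multiplicity. Its modulus is thus at least $c(s-\sigma)^2e^{\pi|\xi|}$. Since

$$|\Gamma(\tfrac12+\zeta)|^{-1}\le ce^{\pi|\xi|/2},\qquad0\le\sigma\le1,\tag{2.13}$$

the required bounds hold.

*Step 3: The case $d=3$.* Now (2.12) is a difference equation. We solve it with a special case of the double sine function (cf. [12]), whose properties we verify directly. For $\beta\in\mathbb R$ let

$$\omega(\zeta)=\beta+\frac\pi2\,\frac{1-4\zeta\sin2\pi\zeta}{\cos2\pi\zeta},\qquad\Sigma(\zeta)=\exp\int_0^\zeta\omega.$$

The only pole of $\omega$ in $-\frac34<\sigma<\frac54$ is $\zeta=\frac34$, with residue one. So $\Sigma$ is holomorphic in this strip, and its only zero is a simple zero at $\frac34$. A computation gives $\omega(\zeta+\frac14)-\omega(\zeta-\frac14)=-\pi\tan\pi\zeta$. Hence $\beta$ can be chosen so that

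$$\Sigma(\zeta+\tfrac14)=4\pi\alpha\cos(\pi\zeta)\,\Sigma(\zeta-\tfrac14).\tag{2.14}$$

As $\xi\to\pm\infty$ we have $\omega(\zeta)=\beta\mp2\pi i\zeta+O(e^{-|\xi|})$. Thus $|\Sigma(\zeta)|$ is comparable to $e^{2\pi\sigma|\xi|}$ for $-\frac12\le\sigma\le1$, outside a neighborhood of $\frac34$.

By assumption $G(\frac34)=0$, so $G/\Sigma$ is holomorphic for $0<\sigma<1$. For $-\frac12<\sigma<1$ define

$$\Phi(\zeta)=\frac1i\int_{\operatorname{Re}\zeta'=\sigma'}\frac{G(\zeta')\,d\zeta'}{\Sigma(\zeta')\sin2\pi(\zeta'-\zeta)},\qquad\sigma'\in(0,1)\cap(\sigma,\sigma+\tfrac12).$$

The integral does not depend on $\sigma'$. The residue theorem gives $\Phi(\zeta)+\Phi(\zeta-\frac12)=G(\zeta)/\Sigma(\zeta)$ for $0<\sigma<1$. Take $U=\Sigma\Phi$. By (2.14),

$$(G-U)(\zeta+\tfrac14)=\Sigma(\zeta+\tfrac14)\Phi(\zeta-\tfrac14)=4\pi\alpha\cos(\pi\zeta)\,U(\zeta-\tfrac14),$$

which is (2.12), because $\kappa^2=1/(4\pi^2)$.

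Finally, $|\sin(x+iy)|\ge|\sin x|\cosh y$ and the Cauchy–Schwarz inequality yield

$$|\Phi(\zeta)|\le\frac{c\left(\int e^{-4\pi\sigma'|\eta|-4\pi|\xi-\eta|}d\eta\right)^{1/2}}{\sin2\pi(\sigma'-\sigma)}\le\frac{c\,e^{-2\pi\sigma'|\xi|}}{(1-\sigma')^{1/2}\sin2\pi(\sigma'-\sigma)}.$$

For $0<\sigma<1$ we apply this at both $\zeta$ and $\zeta-\frac14$, with $\sigma'=\sigma+(1-\sigma)/8$. With (2.13) we obtain

$$|U(\zeta)|+|W(\zeta)|\le c(1-\sigma)^{-3/2}e^{-\pi(1-\sigma)|\xi|/4}.$$

This implies the bounds required in Step 1. ∎

**Theorem 2.4** (regularity). *The solution (2.4) has the following properties.*

(a) *$|z(t)|\le ct^{s-1/2}\ln^3(2+1/t)$ for $t>0$, and the same bound holds for $\bar v$.*

(b) *$|\mathcal L\bar v(\lambda)|\le c\lambda^{-s-d/4}\ln^3(2+\lambda)$ for $\lambda>0$. In particular, $\bar u(T)\in D(A^\sigma)$ for all $\sigma<s$.*

(c) *For each $\Lambda\ge2$ there is a splitting $\bar p=p_1+p_2$ with $\|p_1\|+\Lambda^{-1}\|Ap_2\|\le c\Lambda^{-s}\ln^4\Lambda$.*

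*Proof.* By (2.4) and Lemma 2.2, $\alpha\bar v=z$ near $t=0$ in both cases of (1.4). We have

$$z(t)=\int_\Omega K(t,x)\widehat u(x)\,dx-\int_IK(t+t',x_0)\bar v(t')\,dt'.$$

Let $y_0\in H^2(\mathbb R^d)$ extend $\widehat u$. As $t\to0$, the first integral equals $\int_{\mathbb R^d}K_0y_0\,dx+O(t)$. We pass to the Fourier transform of $y_0(x_0+\cdot)$ and average it over the sphere of radius $\sqrt\lambda$. This gives $\int K_0y_0\,dx=S_0^*g_0$ with $\|(1+\lambda)g_0\|_+\le c\|y_0\|_{H^2}$.

Since $K_0-K$ is smooth, the second integral equals $S_0^*S_0\bar v$ plus a constant plus $O(t)$. By Lemma 2.1, $S_0\bar v\in L^2$. With a suitable multiple $g_1$ of $1_{(1,2)}$ we therefore have

$$z=S_0^*\psi+O(t),\qquad\psi=g_0+g_1-S_0\bar v\in L^2(0,\infty).$$

Put $w=S_0^*\psi/\alpha$ and $e=w-\bar v$. Then $e=O(t)$ near zero and $e\in L^2(0,\infty)$, so $\mathcal Le=O(\lambda^{-2})$ at infinity. The pair $(w,\psi)$ solves (2.11) with $g=g_0+g_1+S_0e$, and $(1+\lambda)g\in L^2$.

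For $d=3$ we must also arrange the moment condition. Consider

$$\psi_*=\alpha\kappa^{-1}\lambda^{-1/4}(1_{(1,2)}-1_{(2,3)}),\qquad w_*=S_0^*\psi_*/\alpha=t^{-1}e^{-t}(1-e^{-t})^2.$$

Here $w_*>0$, $w_*=O(t)$, and $\int\lambda^{1/4}\psi_*=0$. Thus $0<\int\lambda^{1/4}(\psi_*+S_0w_*)<\infty$. Adding a multiple of $(w_*,\psi_*)$ to $(w,\psi)$ makes $\int\lambda^{1/4}g=0$ and preserves the properties of $e$ and $g$.

Lemma 2.3 now gives (a) for small $t$ and (b) for large $\lambda$. The remaining ranges are trivial. For (c) take $p_1=-1_{(\Lambda,\infty)}(A)S\bar v$, and sum (b) over dyadic intervals using (2.1). ∎

## 3. Discretization and sampling inequalities

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform simplicial mesh of size $h$. We denote by $P_h$ the $L^2$ projection, by $R_h$ the Ritz projection, and by $A_h$ the discrete counterpart of $A$, whose spectrum lies in $[\lambda_1,\infty)$. Define $\delta_h\in V_h$ by $(\delta_h,\chi)=\chi(x_0)$ for $\chi\in V_h$. The measure $\mu_h$ and the operators $S_h$, $S_h^*$ are defined as in section 2, with $(A_h,\delta_h)$ in place of $(A,\delta)$.

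Let $0=t_0<\dots<t_M=T$ be any partition, with $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max k_m$. Since $t$ is the remaining time, the cG(1)dG(0) scheme reads $u_M=0$ and

$$(u_{m-1}-u_m,\chi)+k_m(\nabla u_{m-1},\nabla\chi)=\chi(x_0)\int_{I_m}v\,dt\qquad\text{for all }\chi\in V_h,$$

for $m=M,\dots,1$. The discrete final state $u_{kh}(T)=u_0$ is

$$S_{kh}v=\sum_{m=1}^Mr_m(A_h)\delta_h\int_{I_m}v\,dt,\qquad r_m(\lambda)=\prod_{j\le m}(1+k_j\lambda)^{-1}.$$

We use the classical probabilistic form of the backward Euler method (cf. [1]). Let $X_0=0$, and let the increments $X_m-X_{m-1}$ be independent exponential random variables with means $k_m$. Define

$$(\mathcal RZ)(t)=\mathbb E\,Z(X_m),\qquad t\in I_m.$$

Since $k_m\mathbb E\,Z(X_m)^2=\mathbb E\int_{X_{m-1}}^{X_m}Z^2\,dt$, the operator $\mathcal R\colon L^2(0,\infty)\to L^2(I)$ is a contraction. From $r_m(\lambda)=\mathbb E\,e^{-\lambda X_m}$ we obtain

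$$S_{kh}^*=\mathcal RS_h^*,\qquad S_{kh}=S_h\mathcal R^*.\tag{3.1}$$

For the rest of the paper we set

$$\varepsilon=k+h^2,\qquad\ell=|\ln\varepsilon|,\qquad\tau=\ell^6\varepsilon,$$

and, unless stated otherwise, $\varepsilon$ is sufficiently small. The notation $X\lesssim Y$ means $X\le c\ell^nY$ with an absolute constant $n$.

The first sampling inequality bounds the Laplace transform of a control at every point by its values on the discrete spectrum.

**Theorem 3.1** (sampling in the spectrum). *For all $w\in L^2(0,\infty)$ and $\lambda>0$,*

$$\lambda^{d/4}e^{-\tau\lambda}|\mathcal Lw(\lambda)|\le c\ell\,\big(\|w\|_++\|S_hw\|\big).$$

The second bounds the time discretization error of an adjoint state at $x_0$ by the computed values at $x_0$.

**Theorem 3.2** (sampling in time). *Fix $t_*\in(0,T]$. For all $r\in V_h$ and $t\in[\tau,T]$,*

$$|(S_{kh}^*r-S_h^*r)(t)|\lesssim\varepsilon t^{-3/2}\mathcal N(r),\qquad\mathcal N(r)=\|r\|+\int_\varepsilon^{t_*}\theta^{-1/2}|(S_{kh}^*r)(\theta)|\,d\theta.$$

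The proofs are given in sections 6 and 7. For $d=3$, bounds in terms of $\|w\|_+$ and $\|r\|$ alone would lose the factors $\lambda^{1/4}$ and $t^{-1/4}$.

## 4. Error estimates for the optimal control problem

The discrete problem is

$$\min\ \tfrac12\|S_{kh}v-\widehat u\|^2+\tfrac\alpha2\|v\|_I^2\qquad\text{over }v\in L^2(I)\text{ with }q_a\le v\le q_b.$$

Its unique solution $\bar v_{kh}=\bar q_{kh}(T-\cdot)$ satisfies

$$\alpha(\bar v_{kh},v-\bar v_{kh})_I+(S_{kh}\bar v_{kh}-\widehat u,S_{kh}(v-\bar v_{kh}))\ge0\tag{4.1}$$

for all admissible $v$. It is piecewise constant, because all functions in the range of $S_{kh}^*$ are. We write $\bar u_{kh}(T)=S_{kh}\bar v_{kh}$.

By Theorem 2.4(a) we can fix $t_*\in(0,T)$ such that $\bar v=z/\alpha\in[q_a/2,q_b/2]$ on $(0,t_*)$.

We also need derivative bounds. The functions $t^{1/2-s}e^{-\tau/t}z(t)$ and $\lambda^{s+d/4}e^{-\tau\lambda}\mathcal L\bar v(\lambda)$ are bounded by $c\ell^3$ on the positive axis, by Theorem 2.4. In the sector $|\arg|\le\pi/4$ they are bounded by $c\tau^{-5/4}$, by (2.2) and the Cauchy–Schwarz inequality. Lemma 5.1 below and Theorem 2.4(a) give, for $j\le2$,

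$$|z^{(j)}(t)|\lesssim t^{s-1/2-j}\ \ (t\ge\tau/2),\qquad|z(t)|\lesssim(t+\tau)^{s-1/2}\ \ (t>0),\tag{4.2}$$

$$\big|\lambda^j\partial_\lambda^j\big(e^{-2\tau\lambda}\mathcal L\bar v\big)\big|\lesssim\lambda^{-s-d/4}e^{-\tau\lambda/2}\ \ (\lambda>0).\tag{4.3}$$

Throughout this section, $\bar p=p_1+p_2$ is the splitting of Theorem 2.4(c) with $\Lambda=1/\varepsilon$, so that

$$\|p_1\|+\tau\|Ap_2\|\lesssim\varepsilon^s.\tag{4.4}$$

We first construct a control close to $\bar v$ whose discrete final state is accurate.

**Theorem 4.1.** *There is an admissible control $v^*$ with $v^*=\bar v$ on $(t_*,T)$ and*

$$\|v^*-\bar v\|_I+\|S_{kh}v^*-S\bar v\|\lesssim\varepsilon^s.$$

*Proof.* *Step 1: Discretization in space.* Let $v_\tau=\bar v(\cdot-2\tau)$ on $(0,\infty)$. Let $\tilde v=v_\tau$ on $(0,t_*)$ and $\tilde v=\bar v$ on $(t_*,T)$. Then $\tilde v=0$ on $(0,2\tau)$. By (4.2), $|\tilde v(t)|\lesssim t^{s-1/2}$ and

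$$\|\tilde v-\bar v\|_I^2\lesssim\tau^{2s}+\tau^2\int_{3\tau}^{t_*}t^{2s-3}\,dt\lesssim\varepsilon^{2s}.$$

We split

$$S_h\tilde v-S\bar v=S_h(\tilde v-v_\tau)+(S_h-S)v_\tau+(e^{-2\tau A}-1)S\bar v.$$

Since $\bar v$ is Lipschitz on $[t_*/2,T]$, the function $\tilde v-v_\tau$ has $L^1$ norm at most $c\tau$. It vanishes on $(0,t_*)$, so by (5.3) the first term has norm at most $c\tau$. For the second term we use $\mathcal Lv_\tau=e^{-2\tau\lambda}\mathcal L\bar v$, (4.3), and Lemma 5.3. For the third we use $S\bar v=\widehat u-p_1-p_2$ and (4.4). Altogether,

$$\|S_h\tilde v-S\bar v\|\lesssim\varepsilon^s.\tag{4.5}$$

*Step 2: Discretization in time.* For $r\in V_h$, Theorem 3.2 gives

$$|(S_{kh}\tilde v-S_h\tilde v,r)|\lesssim\varepsilon\,\mathcal N(r)\int_{2\tau}^Tt^{s-2}\,dt\lesssim\varepsilon^s\mathcal N(r).$$

We regard $(S_{kh}\tilde v-S_h\tilde v,r)$ as a linear functional of the pair $(r,S^*_{kh}r)\in V_h\times L^1((\varepsilon,t_*),t^{-1/2}dt)$. The Hahn–Banach theorem provides $b\in V_h$ and a function $\rho$ supported in $[\varepsilon,t_*]$ such that

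$$S_{kh}\tilde v-S_h\tilde v=b+S_{kh}\rho,\qquad\|b\|\lesssim\varepsilon^s,\qquad|\rho(t)|\lesssim\varepsilon^st^{-1/2}.$$

Put $v^*=\tilde v-\rho$. Then $\|\rho\|_I\lesssim\varepsilon^s$ and $S_{kh}v^*=S_h\tilde v+b$, so the estimate follows from (4.5). Since $s>\frac12$, we have $\|\rho\|_{L^\infty}\lesssim\varepsilon^{s-1/2}\to0$. By the choice of $t_*$, the control $v^*$ is admissible. ∎

Next we construct the corresponding adjoint datum.

**Theorem 4.2.** *There is $p^*\in V_h$ with*

$$\|p^*-\bar p\|+\|S_{kh}^*p^*-z\|_I\lesssim\varepsilon^s.$$

*Proof.* Let $\tilde p=e^{-2\tau A_h}P_h\bar p$ and $z_\tau=z(\cdot+2\tau)$.

*Step 1: Estimates for $\tilde p$ and $z_\tau$.* We have $\|p_2-R_hp_2\|\le ch^2\|Ap_2\|$ and $\|A_hR_hp_2\|\le\|Ap_2\|$. Hence

$$\|\tilde p-\bar p\|\le2\|p_1\|+c(h^2+\tau)\|Ap_2\|\lesssim\varepsilon^s.$$

On $[\tau,T]$, Lemma 5.4 and (4.2) give $|\mathcal Rz_\tau-z_\tau|+|z_\tau-z|\lesssim\varepsilon t^{s-3/2}$. On $(0,\tau)$, (4.2) and Jensen's inequality give $|\mathcal Rz_\tau|+|z|\lesssim\tau^{s-1/2}$. Therefore $\|\mathcal Rz_\tau-z\|_I\lesssim\varepsilon^s$.

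*Step 2: Correction of $\tilde p$.* Let $v\in L^2(I)$ and put

$$B=\|v\|_I+\|S_{kh}v\|,\qquad F=e^{-2\tau\lambda}\mathcal L(\mathcal R^*v),\qquad f=F(A_h)\delta_h-F(A)\delta.$$

By (2.3) and (3.1),

$$(S_{kh}^*\tilde p-\mathcal Rz_\tau,v)_I=(\bar p,f).$$

By Theorem 3.1, the function $\lambda^{d/4}e^{-\tau\lambda}\mathcal L(\mathcal R^*v)$ is bounded by $c\ell B$ on the positive axis. It is bounded by $c\tau^{-a}B$ for $|\arg\lambda|\le\pi/4$. Lemma 5.1 gives

$$|\lambda^jF^{(j)}(\lambda)|\lesssim B\lambda^{-d/4}e^{-\tau\lambda/2},\qquad j\le2.$$

We apply Lemma 5.3 to $F$ with $\sigma=0$ and to $F_1=F/\lambda$ with $\sigma=1$. Since

$$A^{-1}f=(A^{-1}-A_h^{-1}P_h)F(A_h)\delta_h+F_1(A_h)\delta_h-F_1(A)\delta,$$

this and (5.1) yield $\|f\|\lesssim B$ and $\|A^{-1}f\|\lesssim\varepsilon B$. With (4.4) we conclude that

$$|(S_{kh}^*\tilde p-\mathcal Rz_\tau,v)_I|\lesssim\varepsilon^s\big(\|v\|_I+\|S_{kh}v\|\big).$$

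By the Hahn–Banach theorem, $S_{kh}^*\tilde p-\mathcal Rz_\tau=\rho+S_{kh}^*b$ with $b\in V_h$ and $\|\rho\|_I+\|b\|\lesssim\varepsilon^s$. By Step 1, $p^*=\tilde p-b$ has the required properties. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $\widehat u\in H^2(\Omega)\cap H_0^1(\Omega)$, assume (1.4), and let $s$ be given by (1.5). There are a constant $c$ and an absolute constant $n$ such that*

$$\|\bar q-\bar q_{kh}\|_I+\|\bar u(T)-\bar u_{kh}(T)\|\le c\,|\ln(k+h^2)|^n\,(k+h^2)^s$$

*for quasi-uniform spatial meshes and arbitrary time meshes with $k+h^2\le\frac13$.*

*Proof.* Comparison with the zero control bounds both errors by $c\|\widehat u\|$, so we may assume that $\varepsilon$ is small. Let $e=\bar v_{kh}-v^*$. Testing (4.1) with $v^*$ gives

$$\alpha(\bar v_{kh},e)_I+(S_{kh}\bar v_{kh}-\widehat u,S_{kh}e)\le0.$$

We have $\alpha\bar v=z$ on $(0,t_*)$ and $v^*=\bar v$ on $(t_*,T)$. Thus (2.4) implies

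$$(\alpha\bar v-z,e)_I=(\alpha\bar v-z,\bar v_{kh}-\bar v)_I\ge0.$$

We subtract the two inequalities and insert $\widehat u=\bar p+S\bar v$:

$$\alpha\|e\|_I^2+\|S_{kh}e\|^2\le\big(\alpha(\bar v-v^*)+S_{kh}^*p^*-z,\,e\big)_I+\big(\bar p-p^*+S\bar v-S_{kh}v^*,\,S_{kh}e\big).$$

Theorems 4.1 and 4.2 give $\|e\|_I+\|S_{kh}e\|\lesssim\varepsilon^s$. The triangle inequality and Theorem 4.1 finish the proof. ∎

**Corollary 4.4.** *Without control constraints, both errors tend to zero as $k,h\to0$ for every $\widehat u\in L^2(\Omega)$. If $\widehat u\in D(A^\theta)$ with $0\le\theta\le1$, they are at most $c(\ell^n\varepsilon^s)^\theta\|A^\theta\widehat u\|$, where $c$ is independent of $\widehat u$.*

*Proof.* The errors depend linearly on $\widehat u$ and are bounded by $c\|\widehat u\|$. Theorem 4.3 and the uniform boundedness principle give the case $\theta=1$. The rest follows by interpolation and density. ∎

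The exponents in Theorem 4.3 are optimal.

**Theorem 4.5.** *Under the assumptions of Theorem 4.3, let the time mesh be uniform and let $k$ and $h$ be small.*

(a) *If $\bar q\ne0$, then $\|\bar q-\bar q_{kh}\|_I\ge ck$ and $\|\bar u(T)-\bar u_{kh}(T)\|\ge ch^2$.*

(b) *If $d=2$ and $\alpha>\frac14$, there is $\widehat u\in D(A)\cap C^\infty(\Omega)$ for which $\|\bar q-\bar q_{kh}\|_I\ge ck^s$ and $\|\bar u(T)-\bar u_{kh}(T)\|\ge ch^{2s}$.*

*Proof.* (a) The function $z$ is analytic, is not identically zero, and tends to zero as $t\to0$. Hence $|\bar v'|\ge c$ on some subinterval of $(0,t_*)$, and every piecewise constant approximation has error at least $ck$.

The function $\bar u(T)\in H^1_0(\Omega)$ is smooth in $\Omega\setminus\{x_0\}$. It is not zero, since otherwise the zero control would have lower cost. So it is not affine, and its Hessian is bounded away from zero on some ball. Each cell in this ball contributes at least $ch^{4+d}$ to the squared error of any piecewise linear approximation.

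(b) Let $\gamma=s-\frac12$ and $\varrho=|x-x_0|$. Let $p=\chi\varrho^{2\gamma}$, where $\chi\in C_c^\infty(\Omega)$ equals one near $x_0$. On $I$ define

$$v=S^*p/\alpha=\alpha^{-1}4^\gamma\Gamma(1+\gamma)\,t^\gamma+O(e^{-c/t}).$$

Up to a function that is smooth in $\Omega$, $Sv=\int_IK(t,\cdot)v(t)\,dt$ equals

$$\frac{4^\gamma\Gamma(1+\gamma)}{4\pi\alpha}\int_0^\infty\big(e^{-\varrho^2/4t}-1\big)t^{\gamma-1}\,dt=\frac{\Gamma(1+\gamma)\Gamma(-\gamma)}{4\pi\alpha}\varrho^{2\gamma}=-\varrho^{2\gamma}.$$

The last equality uses $\sin\pi\gamma=1/(4\alpha)$. Away from $x_0$, the kernel $K(t,\cdot)$ is bounded in $H^2$ up to the boundary, uniformly in $t$. Hence $\widehat u:=p+Sv\in D(A)\cap C^\infty(\Omega)$.

Letting $\theta\to0$ in (2.3) gives $(p,Sw)=\alpha(v,w)_I$ for all $w\in L^2(I)$ with $Sw\in L^2(\Omega)$. So $v$ is the unconstrained optimal control for this target. After $p$ is multiplied by a small constant, $v$ also satisfies the bounds.

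By scaling, the $L^2(0,k)$ distance of $t^\gamma$ from the constants is $ck^s$. A cell containing $x_0$ contains a ball of radius $ch$. Since $\varrho^{2\gamma}$ is not affine on any ball, scaling and compactness show that its $L^2$ distance from the affine functions on this ball is at least $ch^{2\gamma+1}=ch^{2s}$. The remainders contribute only $O(e^{-c/k})$ and $O(h^3)$. ∎

*Remark* 4.6. Some condition like (1.4) is necessary. If $d=3$ and $0<q_a<q_b<\infty$, then $\bar u(T)$ is comparable to $|x-x_0|^{-1}$ near $x_0$. Scaling on a cell containing $x_0$ shows that its $L^2$ distance from $V_h$ is at least $ch^{1/2}$. The borderline cases $q_a=0$ and $q_b=0$, and one-sided bounds, are not treated here.

## 5. Auxiliary estimates

The first lemma is a Bernstein-type inequality.

**Lemma 5.1.** *Let $F$ be holomorphic in $\operatorname{Re}\zeta>0$, with $|F|\le B$ on $(0,\infty)$ and $|F|\le\varepsilon^{-2}B$ for $|\arg\zeta|\le\pi/4$. Then $|t^jF^{(j)}(t)|\le c\ell^jB$ for $t>0$ and $j\le2$.*

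*Proof.* The three lines theorem in the variable $\ln\zeta$ gives $|F(\zeta)|\le B\exp(8\ell|\arg\zeta|/\pi)$. Apply Cauchy's estimate on the disc $|\zeta-t|\le t/(2\ell)$. ∎

We need three standard facts about linear elements. The first is

$$\|(A^{-1}-A_h^{-1}P_h)f\|\le ch^2\|f\|.\tag{5.1}$$

The second is the discrete Agmon inequality

$$\|\chi\|_{L^\infty(\Omega)}\le c\|\chi\|^{1-d/4}\|A_h\chi\|^{d/4},\qquad\chi\in V_h.\tag{5.2}$$

To see it, let $w=A^{-1}A_h\chi$. By (5.1) and inverse estimates, $\|w-\chi\|\le ch^2\|A_h\chi\|\le c\|\chi\|$. Comparison with the nodal interpolant of $w$ gives $\|\chi\|_{L^\infty}\le\|w\|_{L^\infty}+ch^{2-d/2}\|A_h\chi\|$. Now apply Agmon's inequality to $w$.

Taking $\chi=1_{(0,\lambda]}(A_h)\delta_h$ in (5.2), we obtain

$$\mu_h((0,\lambda])\le c\lambda^{d/2},\qquad\|e^{-tA_h}\delta_h\|\le c(\operatorname{Re}t)^{-d/4}.\tag{5.3}$$

The third fact is the interior estimate of Schatz and Wahlbin [14, Theorem 5.1]. For a fixed ball $\Omega_0\Subset\Omega$ centered at $x_0$, it gives

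$$|(w-R_hw)(x_0)|\le ch^2|\ln h|\,\|w\|_{W^{2,\infty}(\Omega_0)}+c\|w-R_hw\|.\tag{5.4}$$

**Lemma 5.2.** *Let $\Lambda\ge\lambda_1$, and let $F\in C^2(\mathbb R)$ be supported in $[\Lambda/2,2\Lambda]$, with $\Lambda^j|F^{(j)}|\le1$ for $j\le2$. Then*

$$\|F(A)\delta-F(A_h)\delta_h\|\le c\varepsilon\ell\,\Lambda^{1+d/4}.$$

*Proof.* Write $F(\lambda)=f(\Lambda/\lambda)$ with $f$ supported in $[\frac12,2]$. Then $\int|\eta\,\mathcal Ff(\eta)|\,d\eta\le c$, $F(A)=f(\Lambda A^{-1})$, and $F(A_h)P_h=f(\Lambda A_h^{-1}P_h)$. Bounded self-adjoint operators satisfy $\|e^{i\eta X}-e^{i\eta Y}\|\le|\eta|\|X-Y\|$. Fourier inversion and (5.1) thus give the operator norm bound

$$\|F(A)-F(A_h)P_h\|\le ch^2\Lambda.$$

The same bound holds for the function $\lambda F(\lambda)/\Lambda$.

Let $\|r\|=1$, $w=F(A)r$, and $\chi=R_hw-F(A_h)P_hr$. Then $\|w-R_hw\|+\|\chi\|\le ch^2\Lambda$. Since $A_hR_h=P_hA$, we also have $\|A_h\chi\|\le ch^2\Lambda^2$. By (5.2), $|\chi(x_0)|\le ch^2\Lambda^{1+d/4}$.

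Elliptic regularity gives $\|w\|_{H^2(\Omega)}\le c\Lambda$ and $\|w\|_{H^4(\Omega_0)}\le c\Lambda^2$. Hence $\|w\|_{W^{2,\infty}(\Omega_0)}\le c\Lambda^{1+d/4}$ by Agmon's inequality. Finally,

$$(F(A)\delta-F(A_h)\delta_h,r)=(w-R_hw)(x_0)+\chi(x_0),$$

and the claim follows from (5.4) and $h^2|\ln h|\le\varepsilon\ell$. ∎

**Lemma 5.3.** *Let $0\le\sigma\le1$, and let $F\in C^2(0,\infty)$ satisfy $|\lambda^jF^{(j)}(\lambda)|\le B\lambda^{-\sigma-d/4}e^{-\tau\lambda/2}$ for $j\le2$. Then*

$$\|F(A_h)\delta_h\|\lesssim B,\qquad\|F(A)\delta-F(A_h)\delta_h\|\lesssim\varepsilon^\sigma B.$$

*Proof.* Use a smooth partition of unity on $[\lambda_1,\infty)$ at the scales $\Lambda=2^i\lambda_1$, $i\ge0$. By (5.3) and Lemma 5.2, the two norms are bounded by

$$cB\sum_\Lambda\Lambda^{-\sigma}e^{-\tau\Lambda/4}\le c\ell B\qquad\text{and}\qquad c\varepsilon\ell B\sum_\Lambda\Lambda^{1-\sigma}e^{-\tau\Lambda/4}\le c\ell^2\varepsilon\tau^{\sigma-1}B,$$

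respectively. ∎

The last lemma expresses the consistency of the time stepping on arbitrary meshes.

**Lemma 5.4.** *Let $\ell^5\varepsilon\le t\le T$. Let $Z\in C^2(0,\infty)$ satisfy $|Z(\theta)|\le B_0\theta^{-d/4}$ for all $\theta>0$, and $t^j|Z^{(j)}(\theta)|\le B$ for $j\le2$ and $|\theta-t|\le t/\ell$. Then*

$$|(\mathcal RZ-Z)(t)|\le c\varepsilon t^{-1}B+c\varepsilon^2B_0.$$

*Proof.* Let $t\in I_m$ and $X=X_m$. Then $\mathbb EX=t_m\in[t,t+\varepsilon]$ and $\mathbb E(X-t)^2\le3\varepsilon t$. For $|\eta|\le1/(2\varepsilon)$,

$$\mathbb E\,e^{\eta(X-t_m)}=\prod_{j\le m}\frac{e^{-\eta k_j}}{1-\eta k_j}\le e^{2\eta^2\varepsilon t}.$$

Markov's inequality with $\eta=\pm1/(8\ell\varepsilon)$ shows that the event $\mathcal E=\{|X-t|>t/\ell\}$ has probability at most $2e^{-\ell^3/32}$. This is smaller than any power of $\varepsilon$. Moreover, $r_m(\lambda)\le(1+t_m\lambda)^{-1}$ gives

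$$\mathbb E\,X^{-7/8}=\Gamma(\tfrac78)^{-1}\int_0^\infty\lambda^{-1/8}r_m(\lambda)\,d\lambda\le ct^{-7/8}.$$

Consider the remainder $Z(X)-Z(t)-Z'(t)(X-t)$. Outside $\mathcal E$ its modulus is at most $B(X-t)^2/t^2$. On $\mathcal E$ it is at most $B_0X^{-d/4}+B+B|X-t|/t$. Since $d/4<7/8$, Hölder's inequality bounds the contribution of $\mathcal E$ to the expectation by $c\varepsilon^2(B_0+B)$. Together with $|Z'(t)\,\mathbb E(X-t)|\le\varepsilon B/t$, this proves the lemma. ∎

## 6. Proof of Theorem 3.1

Let $F(\lambda)=\lambda^{d/4}e^{-\tau\lambda}\mathcal Lw(\lambda)$ and $B=\sup_{\lambda>0}|F(\lambda)|$. By the Cauchy–Schwarz inequality,

$$|F(\lambda)|\le|\lambda|^ae^{-\tau\operatorname{Re}\lambda}\|w\|_+,\qquad|\arg\lambda|\le\pi/4.\tag{6.1}$$

There is nothing to prove if $B\le\ell\|w\|_+$, which always holds for $d=2$. So let $d=3$ and $B>\ell\|w\|_+$. The supremum is attained at some $\Lambda$, and (6.1) gives $\Lambda^{1/4}e^{-\tau\Lambda}\ge\ell$. Hence

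$$\ell^4\le\Lambda\le\ell/\tau=\ell^{-5}\varepsilon^{-1}.\tag{6.2}$$

By (6.1) and Lemma 5.1, there is a fixed $c_2>0$ such that $|F|\ge B/2$ on

$$\mathcal J=\{\lambda:|\lambda-\Lambda|\le c_2\Lambda/\ell\}.$$

It remains to show that $\mu_h$ gives enough mass to this short interval. We use the local Weyl law at an interior point of a three-dimensional domain (see, e.g., [13]):

$$\mu((0,\lambda])=\frac{\lambda^{3/2}}{6\pi^2}+O(\lambda),\qquad\lambda\to\infty.$$

Let $0\le\chi\le1$ be a smooth function supported in $\mathcal J$ and equal to one on its middle half, with $\Lambda^j|\chi^{(j)}|\le c\ell^j$ for $j\le2$. The Weyl law and the lower bound in (6.2) give

$$\|\chi(A)\delta\|^2\ge c\ell^{-1}\Lambda^{3/2}-c'\Lambda\ge\tfrac c2\,\ell^{-1}\Lambda^{3/2}.$$

Lemma 5.2 and the upper bound in (6.2) give

$$\|\chi(A)\delta-\chi(A_h)\delta_h\|\le c\varepsilon\ell^3\Lambda^{7/4}\le c\ell^{-2}\Lambda^{3/4}.$$

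Therefore $\mu_h(\mathcal J)\ge\|\chi(A_h)\delta_h\|^2\ge c\ell^{-1}\Lambda^{3/2}$. Since $|\mathcal Lw|\ge cB\Lambda^{-3/4}$ on $\mathcal J$, we conclude that

$$\|S_hw\|^2=\int|\mathcal Lw|^2\,d\mu_h\ge c\ell^{-1}B^2.$$

This proves the theorem. ∎

## 7. Proof of Theorem 3.2

Let $Z=S_h^*r$, so that $S_{kh}^*r=\mathcal RZ$. Put

$$F(t)=t^{1/2}e^{-\tau/t}Z(t),\qquad B=\max\Big(\sup_{t>0}|F(t)|,\ \ell\|r\|\Big).$$

By (5.3),

$$|F(t)|\le c|t|^{-a}e^{-\tau\operatorname{Re}(1/t)}\|r\|,\qquad|\arg t|\le\pi/4.\tag{7.1}$$

Lemma 5.1 gives $|t^jF^{(j)}(t)|\le c\ell^jB$ for $j\le2$.

Let $t\ge\tau/\ell=\ell^5\varepsilon$ and $|\theta-t|\le t/\ell$. Then $\tau/\theta\le2\ell$ and $e^{\tau/\theta}\le ce^{\tau/t}$, so

$$t^j|Z^{(j)}(\theta)|\le c\ell^2t^{-1/2}e^{\tau/t}B,\qquad j\le2.$$

Lemma 5.4 with $B_0=c\|r\|$ now yields

$$|(\mathcal RZ-Z)(t)|\le c\ell^2\varepsilon t^{-3/2}e^{\tau/t}B,\qquad\tau/\ell\le t\le T.\tag{7.2}$$

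The theorem follows from (7.2) once we show that $B\le c\ell\,\mathcal N(r)$.

This is clear if $B=\ell\|r\|$, which by (7.1) always holds for $d=2$. Otherwise $d=3$, the supremum is attained at some point $\hat t$, and $c\,\hat t^{-1/4}e^{-\tau/\hat t}\ge\ell$. Hence $\tau/\ell\le\hat t\le c\ell^{-4}$. By the bound on $F'$, there is a fixed $c_3>0$ such that $|F|\ge B/2$ on

$$\mathcal J=[\hat t,(1+c_3/\ell)\hat t\,]\subset(\varepsilon,t_*).$$

For $t\in\mathcal J$, (7.2) gives

$$|(\mathcal RZ)(t)|\ge\big(\tfrac12-c\ell^{-3}\big)t^{-1/2}e^{\tau/t}B\ge\tfrac14t^{-1/2}B.$$

Consequently $\mathcal N(r)\ge\frac14B\int_{\mathcal J}t^{-1}dt\ge cB/\ell$, as required. ∎
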